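\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\top}
\newcommand{\cK}{\mathcal{K}}

\title{A short proof of a corrected robust design theorem for Newton-series observer-predictor control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the robust design theorem of Alves Lima et al.\ (2021) for discrete-time input-delayed systems under Newton-series observer-predictor control. The theorem deduces robust stability and an $l_2$ gain bound for a closed-loop design model from a block matrix inequality. For every delay $d\ge1$, we prove it by evaluating the matrix on one vector and summing over time. No Lyapunov--Krasovskii functional has to be constructed, and no Schur complement or matrix bounding lemma is used. For constant delay, the factor $\sqrt d$ in the inequality can be removed. The inequality is taken in the form reached by the original proof; the printed statement omits a scalar factor and is false without it. An example also shows that the design model can be certified while the plant is not asymptotically stable. We therefore derive an exact closed-loop model, to which the same theorem applies as a test for given gains. For the nominal plant with stabilizing gains, the derivation also gives a short proof that polynomial disturbances of degree up to the observer order are rejected.

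\medskip
\noindent\emph{Key words:} Predictor feedback; Input delay; Matrix inequalities; Dissipativity; Robust stability.
\end{abstract}

\section{Introduction}

An input delay makes a controller act on old information, so a gain that stabilizes the delay-free plant may fail once the delay is present. The classical remedy is to feed back a prediction of the state. It goes back to \citet{Smith1957} and was put in state-space form by \citet{Manitius1979} and \citet{Artstein1982}. Discrete-time plants with modelling errors are treated by \citet{Karafyllis2013}.

An unknown disturbance spoils the prediction. \citet{Lechappe2015} correct it with the latest available prediction error, and \citet{Wu2021} give two discrete-time predictors of this kind. \citet{Sanz2018} and \citet{Gonzalez2019} combine prediction with an extended state observer, and \citet{Castillo2021} use observed derivatives of the disturbance. \citet{Lima2021} replace derivatives by finite differences and extrapolate with Newton's series. They state two theorems. Theorem~10 of that paper concerns polynomial disturbances. Theorem~12, the main design result, gives a matrix inequality for robust stability and $l_2$ performance of a closed-loop model. Its proof builds a Lyapunov--Krasovskii functional with time-dependent weights, bounds its increment by a block quadratic form, takes a Schur complement, removes the uncertainty by a matrix inequality of the type used by \citet{Petersen1987}, and takes a second Schur complement. We know of no other proof.

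In this work those five steps are replaced by one matrix--vector product and one sum. The reason is that, on a suitable vector, three of the five block rows of the matrix are the equations of the system, and so they vanish. The contributions are: i) a proof of Theorem~12 for $d\ge1$, valid for arbitrary system matrices and under a weaker inequality (Theorem~\ref{thm:main}); ii) an exact formula for the delayed input, which gives a precise form of Theorem~10 for the nominal plant (Theorem~\ref{thm:poly}) and a robustness test for the actual loop with given gains (Corollary~\ref{cor:plant}). The proof of Theorem~\ref{thm:main} depends on nothing else in the paper.

The original statements need some corrections, each justified by an example in Section~\ref{sec:examples}. The inequality printed in Theorem~12 lacks a factor $\epsilon$ that is present in its proof, and the case $d=0$ must be excluded. The theorem holds for the design model to which it refers, but its conclusion does not pass to the plant. Finally, the comparison in Theorem~10 is not always strict. Numbers and quotations refer to the arXiv text of \citet{Lima2021}.

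The principles used here are known. Summing a dissipation inequality is the method of \citet{Willems1972}. Describing delays and uncertainties only by energy inequalities is the method of integral quadratic constraints \citep{Megretski1997}; its time-domain form for delays, as in \citet{Pfifer2015}, is the closest argument to ours. The link between Lyapunov--Krasovskii and small-gain conditions is due to \citet{Zhang2001}, and the scalar multiplier is that of the S-procedure \citep{Boyd1994}. What we add is the direct evaluation of the design inequality, and the consequences and corrections listed above.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\T Px$, and $P\succ0$ for a symmetric positive definite matrix. The operator $\col$ stacks its arguments. A matrix is Schur if all its eigenvalues lie in the open unit disc. For a sequence $f$, we set $\Delta f(k)=f(k+1)-f(k)$ and $\nabla_df(k)=f(k)-f(k-d)$.

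\section{Problem formulation}

The plant, with known delay $d\ge1$, is
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=\big(A+\lambda E\Omega(k)F_A\big)x(k)+\big(B+\lambda E\Omega(k)F_B\big)\big(u(k-d)+w(k)\big),\\
y(k)&=Cx(k)+D_ww(k).
\end{aligned}
\end{equation}
Here $x\in\mathbb R^{n_p}$ is the state, $u\in\mathbb R^q$ the input, $w\in\mathbb R^q$ the disturbance and $y$ the measurement. The scalar $\lambda\ge0$ is the uncertainty level, and the plant is \emph{nominal} if $\lambda=0$. A sequence $\Omega$ is \emph{admissible} if $\Omega(k)^\T\Omega(k)\preceq I$ for all $k$.

\begin{assumption}\label{ass:obs}
$(A,C)$ is observable, and $\begin{bmatrix}A-I&B\\C&D_w\end{bmatrix}$ has full column rank.
\end{assumption}

The classical predictor and the two predictors of \citet{Wu2021} are
\begin{equation}\label{eq:old}
\begin{aligned}
\hat x_1(k+d)&=A^dx(k)+\sum_{j=1}^dA^{j-1}Bu(k-j),\\
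\hat x_{i+1}(k+d)&=\hat x_i(k+d)+x(k)-\hat x_i(k),\qquad i=1,2.
\end{aligned}
\end{equation}

\section{Prediction scheme}

This section recalls the controller of \citet{Lima2021} and computes the input that actually reaches the plant.

\subsection{Extended state observer}

Fix an order $r\ge0$, and let $\bm w=\col(w,\Delta w,\dots,\Delta^rw)$ and $\eta=\col(x,\bm w)$. Let $J$ and $J_r$ select the first and last blocks of $\bm w$. Let $\Pi=I+S$, where $S$ has blocks $I_q$ on its first block superdiagonal and zeros elsewhere.\footnote{The formula for $\Pi$ printed by \citet{Lima2021} differs from this one when $r\ge2$. We use the matrix for which their state equation (9) holds. Theorem~\ref{thm:main} covers either choice.} Set
\[
\bar A=\begin{bmatrix}A&BJ\\0&\Pi\end{bmatrix},\quad
\bar B_u=\begin{bmatrix}B\\0\end{bmatrix},\quad
\bar B_w=\begin{bmatrix}0\\J_r^\T\end{bmatrix},\quad
\bar E=\begin{bmatrix}\lambda E\\0\end{bmatrix},\quad
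\bar C=\begin{bmatrix}C&D_wJ\end{bmatrix}.
\]
The estimate $\hat\eta=\col(\hat x,\hat{\bm w})$ obeys
\begin{equation}\label{eq:observer}
\hat\eta(k+1)=\bar A\hat\eta(k)+\bar B_uu(k-d)+Le_y(k),\qquad e_y=y-\bar C\hat\eta .
\end{equation}
The error $e=\eta-\hat\eta$ therefore satisfies $e_y=\bar Ce$ and
\begin{equation}\label{eq:error}
e(k+1)=(\bar A-L\bar C)e(k)+\bar B_w\Delta^{r+1}w(k)+\bar E\Omega(k)\big[F_Ax(k)+F_B(u(k-d)+w(k))\big].
\end{equation}

\begin{lemma}\label{lem:obs}
Under Assumption~\ref{ass:obs}, there is an $L$ such that $\bar A-L\bar C$ is Schur.
\end{lemma}

\begin{proof}
By the Hautus test and pole placement, it suffices to show that an eigenvector $\col(x,w_0,\dots,w_r)$ of $\bar A$ cannot lie in $\ker\bar C$. Suppose that one does. If its eigenvalue is not $1$, all $w_i$ vanish because $\Pi$ has no other eigenvalue, and then $x=0$ by observability of $(A,C)$. If its eigenvalue is $1$, then $w_1=\dots=w_r=0$, and the rank condition gives $x=0$ and $w_0=0$. In both cases the vector is zero, a contradiction.
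\end{proof}

\subsection{An exact expression for the delayed input}

Put $H_w(i)=\begin{bmatrix}\binom i0I_q&\cdots&\binom irI_q\end{bmatrix}$ and $T(d)=\sum_{j=1}^dA^{j-1}BH_w(d-j)$. The Newton-series predictor and the control law are
\begin{equation}\label{eq:control}
\begin{aligned}
\hat x_4(k+d)&=A^d\hat x(k)+T(d)\hat{\bm w}(k)+\sum_{j=1}^dA^{j-1}Bu(k-j),\\
u(k)&=K\hat x_4(k+d)-H_w(d)\hat{\bm w}(k).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:input}
Let $\cK=\begin{bmatrix}K&-J\end{bmatrix}$. Under \eqref{eq:observer} and \eqref{eq:control}, for all $k\ge d$,
\begin{equation}\label{eq:input}
u(k-d)+w(k)=Kx(k)-\cK e(k)-\sum_{j=1}^d\cK\bar A^{j-1}Le_y(k-j).
\end{equation}
\end{lemma}

\begin{proof}
The binomial theorem gives $H_w(i)=J\Pi^i$, so $\bar A^d=\begin{bmatrix}A^d&T(d)\\0&\Pi^d\end{bmatrix}$. Hence \eqref{eq:control} at time $k-d$ reads
\[
u(k-d)=\cK\Big[\bar A^d\hat\eta(k-d)+\sum_{j=1}^d\bar A^{j-1}\bar B_uu(k-d-j)\Big].
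\]
By $d$ steps of \eqref{eq:observer}, the bracket equals $\hat\eta(k)-\sum_{j=1}^d\bar A^{j-1}Le_y(k-j)$. Finally, $\cK\hat\eta=Kx-w-\cK e$.
\end{proof}

\section{Disturbance attenuation and robust design}

We take the two theorems of \citet{Lima2021} in their original order.

\subsection{Rejection of polynomial disturbances}

\begin{theorem}\label{thm:poly}
Let $\lambda=0$, let $A+BK$ be Schur, and let $w$ be a polynomial in $k$ of degree at most $r$. Put $\pi(k)=\sum_{j=1}^dA^{j-1}Bw(k-j)$. The following hold for every initial condition.
\begin{enumerate}
\item If $\bar A-L\bar C$ is Schur, as can be arranged under Assumption~\ref{ass:obs}, then the law \eqref{eq:control} gives $x(k)\to0$.
\item The law $u(k)=K\hat x_i(k+d)$ with $i=2$ or $3$ gives $x(k)\to0$ if and only if $Bw\equiv0$. With $i=1$ it does so if and only if $B(w-K\pi)\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
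For item 1, we have $\Delta^{r+1}w=0$, so $e\to0$ by \eqref{eq:error}. By \eqref{eq:input}, $x(k+1)-(A+BK)x(k)\to0$, and therefore $x\to0$.

For item 2, iterating \eqref{eq:plant} and using \eqref{eq:old} gives $x(k)-\hat x_i(k)=\nabla_d^{i-1}\pi(k)$ for $k\ge id$. Thus, for such $k$,
\[
x(k+1)=(A+BK)x(k)+g_i(k),\qquad g_i=B\big(w-K\nabla_d^{i-1}\pi\big).
\]
Since $g_i$ is a polynomial, $x\to0$ if and only if $g_i\equiv0$. If $Bw\equiv0$, then $g_i\equiv0$. Otherwise $\deg\pi\le\deg Bw$ and $\nabla_d$ lowers degrees, so $g_2$ and $g_3$ have the same nonzero leading term as $Bw$.
\end{proof}

The steady-state attenuation with $\hat x_4$ is thus never worse than with the other three predictors. It is strictly better outside the cases identified in item 2.

\subsection{Robust design}

Consider a system with state $\zeta$, exogenous input $\omega$ and an internal signal $v$ that returns after $d$ steps:
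\begin{equation}\label{eq:model}
\begin{gathered}
\zeta(k+1)=\big(M+E_\zeta\Omega(k)F\big)s(k),\qquad v(k)=Ns(k),\qquad y(k)=Rs(k),\\
s(k)=\col\big(\zeta(k),\,v(k-d),\,\omega(k)\big).
\end{gathered}
\end{equation}
The \emph{design model} of \citet[equation (33) and the formula for $v$ in the proof of Theorem~12]{Lima2021} is the case $\zeta=\col(\hat x,e)$, $\omega=\bm w$, $E_\zeta=\col(0,\bar E)$ and
\begin{equation}\label{eq:data}
\begin{aligned}
M&=\begin{bmatrix}A+BK&[I\ \ 0]L\bar C&B&BJ\\0&\bar A-L\bar C&0&\bar B_wJ_r\end{bmatrix},\\
F&=\begin{bmatrix}F_A+F_BK&F_A[I\ \ 0]&F_B&F_BJ\end{bmatrix},\\
N&=\big(H_w(d)-KT(d)\big)\begin{bmatrix}0&[0\ \ I]&0&-I\end{bmatrix},\\
R&=\begin{bmatrix}C&C[I\ \ 0]&0&D_wJ\end{bmatrix}.
\end{aligned}
\end{equation}
The block columns correspond to $\hat x$, $e$, $v(k-d)$ and $\bm w$. These formulas play no role in the proof. Theorem~12 of \citet{Lima2021}, corrected as in Remark~\ref{rem:printed}, is the following result for the data \eqref{eq:data} and $\kappa=d$.

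\begin{theorem}\label{thm:main}
Consider \eqref{eq:model} with $d\ge1$ and any real matrices of compatible sizes. Suppose that there are $P\succ0$, $Z\succ0$, $\gamma>0$, $\epsilon>0$ and $\kappa\ge1$ such that, with $\Lambda=\diag(P,Z,\gamma^2I)$,
\begin{equation}\label{eq:LMI}
\Psi=\begin{bmatrix}
\Lambda-R^\T R&M^\T&\sqrt\kappa N^\T&F^\T&0\\
M&P^{-1}&0&0&-\epsilon E_\zeta\\
\sqrt\kappa N&0&Z^{-1}&0&0\\
F&0&0&\epsilon I&0\\
0&-\epsilon E_\zeta^\T&0&0&\epsilon I
\end{bmatrix}\succ0 .
\end{equation}
Let $c>0$ be the least eigenvalue of $\Psi$. Then, for every admissible $\Omega$, every $\omega$ and every $t\ge0$,
\begin{equation}\label{eq:gain}
\sum_{k=0}^t\big(\|y(k)\|^2+c\|s(k)\|^2\big)\le\beta+\gamma^2\sum_{k=0}^t\|\omega(k)\|^2,
\qquad
\beta=\|\zeta(0)\|_P^2+\sum_{k=-d}^{-1}\|v(k)\|_Z^2 .
\end{equation}
In particular, for every admissible $\Omega$, the $l_2$ gain from $\omega$ to $y$ is at most $\gamma$, and the system with $\omega=0$ is globally asymptotically stable.
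\end{theorem}

\begin{proof}
Fix $k$ and omit it from the notation. Put $f=Fs$, $p=\Omega f$ and $\zeta^+=\zeta(k+1)=Ms+E_\zeta p$, and take
\begin{equation}\label{eq:xi}
\xi=\col\big(s,\ -P\zeta^+,\ -\sqrt\kappa\,Zv,\ -f/\epsilon,\ -p/\epsilon\big).
\end{equation}
The second, third and fourth blocks of $\Psi\xi$ are $Ms+E_\zeta p-\zeta^+$, $\sqrt\kappa(Ns-v)$ and $Fs-f$, and all three are zero. The first and fifth blocks give
\begin{align}
\xi^\T\Psi\xi
&=s^\T\big[(\Lambda-R^\T R)s-M^\T P\zeta^+-\kappa N^\T Zv-F^\T f/\epsilon\big]-p^\T\big[E_\zeta^\T P\zeta^+-p/\epsilon\big]\nonumber\\
&=\|s\|_\Lambda^2-\|y\|^2-\|\zeta^+\|_P^2-\kappa\|v\|_Z^2-\big(\|f\|^2-\|p\|^2\big)/\epsilon .\label{eq:Q}
\end{align}
Since $\xi^\T\Psi\xi\ge c\|s\|^2$, $\|p\|\le\|f\|$ and $\kappa\ge1$, we get
\[
\|y(k)\|^2+c\|s(k)\|^2\le\gamma^2\|\omega(k)\|^2+\big(\|\zeta(k)\|_P^2-\|\zeta(k+1)\|_P^2\big)+\big(\|v(k-d)\|_Z^2-\|v(k)\|_Z^2\big).
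\]
On summing over $k=0,\dots,t$, both differences telescope and together contribute at most $\beta$. This is \eqref{eq:gain}, which contains the gain bound. If $\omega=0$, it gives $\sum_{k\ge0}\|s(k)\|^2\le\beta/c$. Hence $\zeta$ and $v$ are bounded in norm by $\sqrt{\beta/c}$ and tend to zero.
\end{proof}

\subsection{Discussion}

\begin{remark}[The printed inequality]\label{rem:printed}
Take the data \eqref{eq:data} and $\kappa=d$. In the notation of \citet{Lima2021}, the first three block rows and columns of $\Psi$ form $I_o$, with the constraints $P\bar P=I$ and $Z\bar Z=I$ substituted. Also $Y=[F\ \ 0\ \ 0]$ and $X=\col(0,-E_\zeta,0)$. The sizes printed there for $X$, $Y$ and $\bar K$ are inconsistent. We read them as their proof requires, so that $\bar K=H_w(d)-KT(d)$.

Inequality \eqref{eq:LMI} is equivalent to $I_o-\epsilon XX^\T-\epsilon^{-1}Y^\T Y\succ0$, which is the condition reached in their proof. Their statement has $X$ in place of $\epsilon X$. Since $\lambda$ enters only through $E_\zeta$, and linearly, the printed inequality is \eqref{eq:LMI} at the uncertainty level $\lambda/\epsilon$. Theorem~\ref{thm:main} therefore proves the printed statement when $\epsilon\le1$. For $\epsilon>1$ that statement can fail (Section~\ref{sec:scalar}).
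\end{remark}

\begin{remark}[A linear form of the test]\label{rem:linear}
Regard $s$ and $p$ as free variables, with $\zeta^+=Ms+E_\zeta p$, $v=Ns$, $y=Rs$ and $f=Fs$, and call the quadratic form \eqref{eq:Q} $Q(s,p)$. Every vector is the sum of some $\xi$ of the form \eqref{eq:xi} and a vector supported on blocks two to four. The two summands are $\Psi$-orthogonal, and $\Psi$ restricts to $\diag(P^{-1},Z^{-1},\epsilon I)$ on those blocks. Thus $\Psi\succ0$ if and only if $Q$ is positive definite. For given system matrices, this condition is affine in $(P,Z,\gamma^2,1/\epsilon)$.
\end{remark}

\begin{remark}[The factor $\sqrt d$]
The form $Q$ is nonincreasing in $\kappa$, so every certificate with $\kappa=d$ is also one with $\kappa=1$. A constant delay therefore does not need the factor $\sqrt d$. In Lyapunov--Krasovskii terms, our sum corresponds to giving all past samples of $v$ the same weight.

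With $\kappa=d$, the proof also covers $v(k-\tau(k))$ in place of $v(k-d)$, for any sequence $\tau(k)\in\{1,\dots,d\}$. Each sample of $v$ is then used at most $d$ times, so
\[
\sum_{k=0}^t\|v(k-\tau(k))\|_Z^2\le d\sum_{k=-d}^t\|v(k)\|_Z^2 .
\]
Keeping the factor $\kappa$ from \eqref{eq:Q}, we obtain \eqref{eq:gain} with the sum in $\beta$ multiplied by $d$.
\end{remark}

\subsection{Return to the plant}

The design model is derived from the relation $u(k-d)=v(k-d)+K\hat x(k)$. This relation does not hold in general for the signal $v$ in \eqref{eq:model}, because $\hat x$ is driven by $\hat w$ and $e_y$ while the input is in transit. Lemma~\ref{lem:input} provides an exact replacement. Let $b(k)$ be the right-hand side of \eqref{eq:input} and let $f=F_Ax+F_Bb$. For $k\ge d$, the plant, observer and controller satisfy
\begin{equation}\label{eq:exact}
\begin{aligned}
x(k+1)&=Ax(k)+Bb(k)+\lambda E\Omega(k)f(k),\\
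e(k+1)&=(\bar A-L\bar C)e(k)+\bar B_w\Delta^{r+1}w(k)+\bar E\Omega(k)f(k).
\end{aligned}
\end{equation}
Take
\[
\zeta(k)=\col\big(x(k),e(k),e_y(k-1),\dots,e_y(k-d+1)\big),\qquad v=e_y=\bar Ce,\qquad\omega=\Delta^{r+1}w,
\]
with no past samples in $\zeta$ when $d=1$, and take $Cx$ as the output. Then $b$ and $f$ are linear functions of $s$. Hence \eqref{eq:exact}, together with the shift of the stored samples, is a system of the form \eqref{eq:model} with $E_\zeta=\col(\lambda E,\bar E,0)$.

\begin{corollary}\label{cor:plant}
Fix $K$ and $L$, and suppose that the hypotheses of Theorem~\ref{thm:main} hold for this realization of \eqref{eq:exact}. Then, for every admissible $\Omega$ and all $t\ge d$, the loop \eqref{eq:plant}, \eqref{eq:observer}, \eqref{eq:control} satisfies
\[
\sum_{k=d}^t\|Cx(k)\|^2\le\beta_d+\gamma^2\sum_{k=d}^t\|\Delta^{r+1}w(k)\|^2,
\qquad
\beta_d=\|\zeta(d)\|_P^2+\sum_{k=0}^{d-1}\|e_y(k)\|_Z^2 .
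\]
If $w$ is a polynomial of degree at most $r$, then $x(k)\to0$ and $e(k)\to0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} from time $d$. For such a polynomial, $\omega=0$.
\end{proof}

These system matrices are not affine in $(K,L)$. The corollary is therefore a test for given gains, and we do not claim a synthesis procedure for the exact loop.

\section{Numerical examples}\label{sec:examples}

All computations in this section are exact and can be checked by hand.

\subsection{Nominal system and ramp disturbances}

Let
\[
A=\begin{bmatrix}0&1\\-3&-2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D_w=0,\quad K=\begin{bmatrix}3&2\end{bmatrix},\quad d=2 .
\]
Assumption~\ref{ass:obs} holds and $A+BK$ is nilpotent. Since $KB=2$ and $KAB=-1$, we have $w(k)-K\pi(k)=w(k)-2w(k-1)+w(k-2)$, which vanishes for every ramp. The classical predictor thus rejects ramps exactly, and the exception for $\hat x_1$ in Theorem~\ref{thm:poly} does occur.

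\subsection{Uncertain scalar system}\label{sec:scalar}

Let $A=-1$, $B=C=E=K=1$, $D_w=0$, $d=1$, $r=0$ and $L=\col(0,1)$. Assumption~\ref{ass:obs} holds, and both $A+BK$ and $\bar A-L\bar C$ are nilpotent. Since $H_w(1)=KT(1)=1$, we have $N=0$. Write $e=\col(e_1,e_2)$, $g=e_2-e_1$ and $h=v(k-d)$. With $p=\Omega f$, the design model is
\begin{gather*}
\hat x^+=h+w,\qquad e_1^+=g+\lambda p,\qquad e_2^+=g+w,\qquad y=\hat x+e_1,\\
f=F_A(\hat x+e_1)+F_B(\hat x+h+w).
\end{gather*}

\emph{The design model does not certify the plant.} Take $F_A=0$ and $F_B=\lambda=1$. Choose $\|\zeta\|_P^2=66\hat x^2+3e_1^2+7g^2$, $Z=196$, $\gamma^2=210$ and $\epsilon=1/21$. Then
\begin{align*}
Q={}&66\hat x^2+3e_1^2+7g^2+196h^2+210w^2+21p^2\\
&-(\hat x+e_1)^2-66(h+w)^2-3(g+p)^2-7(w-p)^2-21(\hat x+h+w)^2 .
\end{align*}
Applying $(a_1+\dots+a_m)^2\le m(a_1^2+\dots+a_m^2)$ to each subtracted square gives
\[
Q\ge\hat x^2+e_1^2+g^2+h^2+w^2+p^2 .
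\]
By Remark~\ref{rem:linear}, inequality \eqref{eq:LMI} holds, so the design model is robustly stable. Yet for $\Omega\equiv-1$ the plant \eqref{eq:plant} becomes $x(k+1)=-x(k)$, whatever the input. The transfer of stability to the original variables, asserted in Remark~13 of \citet{Lima2021}, is therefore not valid.

\emph{The factor $\epsilon$ is needed.} The certificate above shows that $I_o\succ0$, and $I_o$ does not involve $\lambda$, $F_A$ or $F_B$. The printed inequality is equivalent to $I_o\succ(XX^\T+Y^\T Y)/\epsilon$. It therefore holds for any values of these three parameters once $\epsilon$ is large. Take $F_A=1$, $F_B=0$, $\lambda=2$ and $\Omega\equiv1$. With $\hat x=h=w=0$, the design model reduces to
\[
e^+=\begin{bmatrix}1&1\\-1&1\end{bmatrix}e,
\]
which multiplies $\|e\|$ by $\sqrt2$ at every step.

\emph{The case $d=0$ must be excluded.} Return to $F_A=0$ and $F_B=\lambda=1$, and set $\kappa=d=0$. The matrix $\Psi$ is unchanged, so it is still positive definite, but now $h=v=e_2-w$. For $w=0$ and $\Omega\equiv-1$, the model is $\hat x^+=e_2$, $e_1^+=-e_1-\hat x$, $e_2^+=e_2-e_1$. Its characteristic polynomial $z^3-z-1$ has a root in $(1,2)$.

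\section{Conclusions}

For $d\ge1$ and with its missing scalar factor restored, the robust design theorem of \citet{Lima2021} follows from one evaluation of a quadratic form and one telescoping sum. The proof does not use the structure of the system matrices and removes the factor $\sqrt d$ for constant delay. It therefore also applies to the exact closed loop, which differs from the original design model. A tractable joint synthesis of $K$ and $L$ for that exact loop is left for future work.

\end{document}
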